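\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\dSL}{\mathrm{d}_{\mathrm{SL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The H\"older exponent of stochastic diffusion samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stochastic diffusion sampler (DDPM, or stochastic localization) turns a Brownian path into a sample from the data distribution. We ask how far the sample moves when the distribution is perturbed and the path is held fixed. For arbitrary distributions on the unit ball of $\R^d$, we prove that the sample is H\"older continuous in the Wasserstein distance, with exponent $c/\sqrt d$. We also prove that the exponent must be polynomially small: no exponent above $d^{-1/6}\log^3 d$ is possible for large $d$, even for perturbations that barely change any probability. Thus Eldan's distance is H\"older equivalent to the Wasserstein distance, with optimal exponent $d^{-\Theta(1)}$. Both proofs rest on the tangent map of a Gibbs measure.
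\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A stochastic diffusion sampler \cite{ho,song} has two inputs: a data distribution, which determines the drift, and a random seed, which is a Brownian path. Convergence theory describes the law of the output \cite{chen,benton}. Other questions concern the output for a fixed seed. Do two models trained on similar data generate the same sample? How does a given sample change when a training point is removed? Experiments show that separately trained diffusion models often agree seed by seed \cite{kadkhodaie,zhang}.

Let $X^p$ and $X^q$ be the outputs of the exact continuous-time samplers for $p$ and $q$, run on the same Brownian path. The quantity $\dSL(p,q)=(\E|X^p-X^q|^2)^{1/2}$ is called Eldan's distance. Alberts, Xu and Ye \cite{alberts} proved that on a compact set it induces the same topology as the Wasserstein distance $\W_2$. This leaves the quantitative problem. Is $\dSL$ bounded by a power of $\W_2$? If so, can the power be independent of the dimension, as it is for optimal transport maps \cite{delalande}? A direct use of Gr\"onwall's inequality only gives a logarithmic modulus.

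We answer yes to the first question and no to the second. For distributions on the unit ball of $\R^d$ and large $d$, the best H\"older exponent $\alpha_d$ satisfies
\begin{equation}\label{eq:main}
\frac{c}{d^{1/2}}\;\le\;\alpha_d\;\le\;\frac{\log^3 d}{d^{1/6}}.
\end{equation}
We do not determine the exact power of $d$.

Our starting point is Ying's tangent differential privacy \cite{ying}. There, the sensitivity of a Gibbs distribution to the data is measured by differentiating it. The derivative is a centered kernel, and it is bounded by duality in a total variation or Wasserstein tangent norm. The drift of a diffusion sampler is the mean of a Gibbs distribution, so the same approach applies. The derivative in transport directions leads to the left inequality in \eqref{eq:main}. The right inequality comes from a mismatch between two tangent norms. A perturbation spread over many independent blocks is much larger in blockwise total variation than in Euclidean norm. A martingale argument shows that the sampler must convert this excess into Euclidean growth. We use random codes to make this happen about $d^{1/6}$ times while the noise variance is halved once.

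{\bf Related work.} Stochastic localization is due to Eldan \cite{eldan13}. Its equivalence with diffusion sampling is explained in \cite{montanari,benton}. After a time change, the map from the seed to the sample is the Brownian transport map, whose Lipschitz properties are studied in \cite{mikulincer} for log-concave and other structured targets. Klartag and Lehec \cite{klartag} couple exponential tilts of a measure through a common Brownian motion, and we use the same coupling. Control of the time-integrated squared posterior covariance in expectation is standard \cite{eldan20,benton}. We need a version with a polynomially small failure probability.

For the deterministic probability flow, Chewi, Pooladian and Zhang \cite{cpz} and Chewi, Eichinger and Pooladian \cite{cep} prove stability when one of the two targets is regular. Cont \cite{cont} gives a logarithmic estimate in the style of Crippa and De Lellis \cite{crippa}. We share with \cite{crippa} the idea of controlling the gradient of the drift only along typical trajectories. Our example is assembled from classical tools: superposition coding with successive decoding \cite{cover}, soft covering \cite{cuff}, and Kashin's theorem \cite{kashin}. To our knowledge, neither inequality in \eqref{eq:main} has appeared for the stochastic sampler.

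{\bf Contents.} Section \ref{sec:setup} defines the sampler, computes its tangent maps, and defines $\alpha_d$. Section \ref{sec:bounds} proves the two inequalities in \eqref{eq:main}. Section \ref{sec:disc} lists what remains open.

\section{Stability for a fixed seed}\label{sec:setup}

Let $\Pd$ be the set of probability measures on the closed unit ball of $\R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $c,C$ for positive absolute constants that may change between occurrences. For $p\in\Pd$, $t\ge0$ and $\theta\in\R^d$, consider the Gibbs measure
\begin{equation}\label{eq:gibbs}
\pi^p_{t,\theta}(dx)\propto \exp\left(\ip{\theta}{x}-t|x|^2/2\right)p(dx),
\end{equation}
with mean $a^p_t(\theta)$ and covariance $A^p_t(\theta)$. Given a standard Brownian motion $W$ with filtration $(\F_t)$, the sampler is
\begin{equation}\label{eq:sde}
d\theta_t=a_t^p(\theta_t)\,dt+dW_t,\qquad \theta_0=0,\qquad X^p=\lim_{t\to\infty}\theta_t/t .
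\end{equation}
The drift is bounded and $1$-Lipschitz, so there is a unique strong solution. The process $\theta_t/\sqrt{t(1+t)}$ is the reverse Ornstein--Uhlenbeck process of DDPM at diffusion time $\frac12\log(1+1/t)$. We abbreviate the Gibbs measure, mean and covariance along the trajectory as $\pi_t,a_t,A_t$.

We use two standard facts \cite{eldan13,elalaoui}.
\begin{itemize}
\item[(F1)] The solution can be realized as $\theta_t=tX+B_t$, where $X\sim p$ and $B$ is an independent Brownian motion. Then $X^p=X$, the path $\theta$ generates $(\F_t)$, and $\pi_t$ is the law of $X$ given $\F_t$. We write $\rho^p_t$ for the density of $\theta_t$.
\item[(F2)] For any starting point $\theta_0$ and any bounded $\phi$, the process $\pi_t(\phi)$ is a martingale with $d\pi_t(\phi)=\ip{\Cov_{\pi_t}(\phi,X)}{dW_t}$. In particular, $da_t=A_t\,dW_t$.
\end{itemize}
Both facts remain true when $X$ is a function of a random label, \eqref{eq:gibbs} is read as a measure on labels, and $\phi$ is a function of the label.

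Following \cite{ying}, we differentiate \eqref{eq:gibbs} with respect to $p$. Two kinds of tangent directions are needed.

\begin{example}[Transport]\label{ex:transport}
Let $(X_0,X_1)$ be a coupling of $p$ and $q$. Put $V=X_1-X_0$ and $X_s=X_0+sV$. Fix $t>0$, and let $\rho^s$ and $a^s$ be the density and the Gibbs mean associated with the law of $X_s$. The Gaussian kernel $\exp(-|\theta-tX_s|^2/2t)$ has logarithmic derivative $\ip{\theta-tX_s}{V}$ in $s$. Hence, with $\theta=tX_s+B_t$,
\begin{equation}\label{eq:transport}
\partial_s\log\rho^s=\E\big[\ip{B_t}{V}\,\big|\,\theta\big],\qquad
\partial_s a^s=\E\big[V+(X_s-a^s)\ip{B_t}{V}\,\big|\,\theta\big].
\end{equation}
\end{example}

\begin{example}[Tilt]\label{ex:tilt}
Replacing $p$ by $q\propto e^{\ip{v}{x}}p$ amounts to replacing $\theta$ by $\theta+v$. The derivatives in $\theta$ are cumulants:
\begin{equation}\label{eq:tilt}
\nabla\pi(\phi)=\Cov_\pi(\phi,X),\qquad \nabla a=A,\qquad \nabla\Cov_\pi(\phi,X)=\mathcal T[\phi],
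\end{equation}
where $\mathcal T[\phi]=\pi\big((\phi-\pi(\phi))(X-a)(X-a)^\top\big)$. Let $\theta'$ solve the equation for $p$ from $\theta'_0=v$, with the same $W$. Then $\theta'-v$ is the sampler for $q$. The difference $\Delta_t=\theta'_t-\theta_t$ satisfies
\begin{equation}\label{eq:delta}
\dot\Delta_t=a^p_t(\theta_t+\Delta_t)-a^p_t(\theta_t)=\E[X^q-X^p\,|\,\F_t].
\end{equation}
Since $A\succeq0$, the norm $|\Delta_t|$ is nondecreasing.
\end{example}

\begin{defn}
Let $\dSL(p,q)=(\E|X^p-X^q|^2)^{1/2}$, where both samplers are driven by the same $W$. The \emph{H\"older exponent} $\alpha_d$ is the supremum of all $\alpha\ge0$ such that
\[
\sup_{p\ne q\in\Pd}\frac{\dSL(p,q)}{\W_2(p,q)^\alpha}<\infty .
\]
\end{defn}

\begin{remark}
(a) The pair $(X^p,X^q)$ is a coupling of $p$ and $q$, so $\W_1\le\W_2\le\dSL$.

(b) The constant in the definition may depend on $d$ in any way. An upper bound on $\alpha_d$ therefore requires errors to be amplified over arbitrarily many scales in a fixed dimension.
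\end{remark}

\section{Bounds on the exponent}\label{sec:bounds}

\subsection{Transport perturbations: stability}

\begin{theorem}\label{thm:upper}
For all $d\ge1$ and $p,q\in\Pd$,
\[
\dSL(p,q)\le C\sqrt d\;\W_1(p,q)^{c/\sqrt d}.
\]
\end{theorem}

The first lemma bounds the change in the drift. The second bounds its amplification.

\begin{lemma}\label{lem:drift}
For $t>0$, we have $\int|a^q_t-a^p_t|\,\rho^q_t\,d\theta\le(1+4\sqrt t)\,\W_1(p,q)$.
\end{lemma}

\begin{proof}
Take a $\W_1$-optimal coupling in Example \ref{ex:transport}. We have $\E|\ip{B_t}{V}|\le\sqrt t\,\W_1$ and $|X_s-a^s|\le2$. So \eqref{eq:transport} gives
\[
\int|\partial_s\rho^s|\,d\theta\le\sqrt t\,\W_1,\qquad \int|\partial_sa^s|\,\rho^s\,d\theta\le(1+2\sqrt t)\,\W_1 .
\]
Let $\rho_*=\min_{s\in[0,1]}\rho^s$. Integrating in $s$ gives $\int(\rho^1-\rho_*)\le\sqrt t\,\W_1$ and $\int|a^1-a^0|\rho_*\le(1+2\sqrt t)\W_1$. The claim follows because $|a^1-a^0|\le2$.
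\end{proof}

\begin{lemma}\label{lem:growth}
Let $T=4^J$ with $J\ge1$ an integer. With probability at least $1-4/T$,
\[
\int_0^T\|A_t\|\,dt\le C\sqrt d\,\log T .
\]
\end{lemma}

\begin{proof}
The interval $[0,1]$ contributes at most $1$. Put $s_j=4^j$, $x_j=\theta_{s_j}/s_j$, and
\[
\Lambda_j=\int_{s_j}^{s_{j+1}}\|A_t\|\,dt,\qquad Y_j=s_j|X-x_j|^2,\qquad \kappa_j=\log\E\big[e^{Y_j/4}\,\big|\,\F_{s_j}\big]\ge0 .
\]

\emph{One scale.} By Cauchy--Schwarz, $\Lambda_j^2\le3Q_j$, where $Q_j=s_j\int_{s_j}^\infty\tr A_t^2\,dt$. For every stopping time $\tau\ge s_j$, (F2) gives
\[
\E\Big[s_j\int_\tau^\infty\tr A_t^2\,dt\,\Big|\,\F_\tau\Big]=s_j\tr A_\tau\le\E[Y_j\,|\,\F_\tau].
\]
We use the Garsia--Neveu lemma \cite[Ch.~VI]{dm}: if a continuous adapted increasing process $Q$ starts at zero and satisfies $\E[Q_\infty-Q_\tau|\F_\tau]\le\E[Y|\F_\tau]$ for all stopping times $\tau$, then $\|Q_\infty\|_{L^k}\le k\|Y\|_{L^k}$ for $k\ge1$. Apply it conditionally on $\F_{s_j}$. Under this conditioning, $\P(Y_j\ge4\kappa_j+y)\le e^{-y/4}$, so $\|Y_j\|_{L^k}\le4\kappa_j+4k$. Therefore
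\[
\|\Lambda_j\|_{L^k}\le\sqrt{12k(\kappa_j+k)}\le 2\kappa_j/\sqrt d+6k\sqrt d .
\]
Let $c_0=1/(24e)$. Summing the exponential series with $(u+v)^k\le(2u)^k+(2v)^k$ and $k^k\le e^kk!$ yields
\[
\E\big[e^{c_0\Lambda_j/\sqrt d}\,\big|\,\F_{s_j}\big]\le e^{\kappa_j/d}+2\le3e^{\kappa_j/d}.
\]
Thus $\prod_{j=0}^{J-1}\frac13\exp(c_0\Lambda_j/\sqrt d-\kappa_j/d)$ has mean at most one. With probability at least $1-1/T$,
\begin{equation}\label{eq:sumlambda}
\frac{c_0}{\sqrt d}\sum_{j=0}^{J-1}\Lambda_j\le J\log12+\frac1d\sum_{j=0}^{J-1}\kappa_j .
\end{equation}

\emph{Summing over scales.} For $j\ge-1$, let $\Phi_j=-\log\int e^{-s_j|x-x_j|^2/2}p(dx)\ge0$. By (F1),
\[
\kappa_j=\Phi_j+\log\int e^{-s_j|x-x_j|^2/4}\,p(dx).
\]
Since $s_{j-1}|x-x_{j-1}|^2/2\le s_j|x-x_j|^2/4+s_j|x_j-x_{j-1}|^2/4$, we get
\[
\kappa_j\le\Phi_j-\Phi_{j-1}+s_j|x_j-x_{j-1}|^2/4 .
\]
The process $B_s/s$ is a Brownian motion in the variable $1/s$. So the increments $x_j-x_{j-1}$ are independent with laws $N(0,3I/s_j)$. Hence $\sum_{j<J}\kappa_j$ is at most $\Phi_{J-1}$ plus $3/4$ of a chi-squared variable with $dJ$ degrees of freedom.

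Let $s=s_{J-1}$, and let $\mu$ be the $p$-mass of the closed ball of radius $s^{-1/2}$ around $X$. Then
\[
\Phi_{J-1}\le\log(1/\mu)+\tfrac12\big(1+|B_s|/\sqrt s\big)^2 .
\]
Partition the unit ball into at most $(5\sqrt s)^d$ sets of diameter at most $s^{-1/2}$. Each set contributes at most one to $\E[1/\mu]$. By Markov's inequality and two chi-squared tail bounds, $\sum_{j<J}\kappa_j\le CdJ$ with probability at least $1-3/T$. Insert this in \eqref{eq:sumlambda}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\theta^p,\theta^q$ be the two trajectories and $T=4^J$. Put $\zeta_t=|\theta^q_t-\theta^p_t|$ and $f_t=|a^q_t-a^p_t|(\theta^q_t)$. By Lemma \ref{lem:drift}, $\E\int_0^Tf_t\,dt\le5T^{3/2}\W_1$.

The density of $\pi^p_{t,\theta+v}$ with respect to $\pi^p_{t,\theta}$ is at most $e^{2|v|}$, so $A^p_t(\theta+v)\preceq e^{2|v|}A^p_t(\theta)$. Also $\|A_t\|\le1$. As long as $\zeta_t\le1/T$, we therefore have
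\[
\dot\zeta_t\le\big(\|A_t\|+4/T\big)\zeta_t+f_t .
\]
By Gr\"onwall's inequality, $\zeta_T<1/T$ whenever $\exp(4+\int_0^T\|A_t\|dt)\int_0^Tf_t\,dt<1/T$. Lemma \ref{lem:growth} and Markov's inequality give, for an absolute constant $C_1$,
\[
\P(\zeta_T\ge1/T)\le\big(4+T^{C_1\sqrt d}\,\W_1\big)/T .
\]
Take the largest $J$ with $T^{C_1\sqrt d}\,\W_1\le1$. If $\W_1=0$, or if no $J\ge1$ qualifies, the theorem is trivial. We always have $\zeta_T\le2T$. By (F1), $\E|X^p-\theta^p_T/T|^2=d/T$, and likewise for $q$. Hence
\[
\dSL(p,q)\le2\sqrt{d/T}+T^{-2}+2\sqrt{5/T}\le C\sqrt d\;\W_1^{1/(2C_1\sqrt d)}. \qedhere
\]
\end{proof}

\begin{remark}
Neither distribution needs a density. For example, replacing one point in an empirical distribution of $N$ points moves the sample by at most $C\sqrt d\,N^{-c/\sqrt d}$ in $L^2$.
\end{remark}

\subsection{Tilt perturbations: amplification}

\begin{theorem}\label{thm:lower}
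For every sufficiently large $d$, there is a $p\in\Pd$ with the following property. Let $v$ be the first coordinate vector, $0<\delta\le\exp(-d^{1/6})$, and $q\propto e^{\delta\ip{v}{x}}p$. Then
\[
\E|X^p-X^q|\ge\delta^{\,Cd^{-1/6}(\log d)^{17/6}} .
\]
Consequently, $\alpha_d\le d^{-1/6}\log^3d$ for all sufficiently large $d$.
\end{theorem}

We first construct $p$. We then approximate its posterior by a product measure, and finally show that perturbations double repeatedly.

\medskip
{\bf Parameters.} For an integer $M$, put
\[
\ell=\log M,\quad h=1/M,\quad m=\lceil M^3\ell^2\rceil,\quad K=\lceil m\ell\rceil,\quad D=Km,\quad \lambda=1/\lceil e^{\ell^2}\rceil .
\]
Take the largest $M$ with $2D\le d$, so that $M\asymp d^{1/6}(\log d)^{-5/6}$. We work in $\R^D\oplus\R^D$ and set the remaining coordinates of the data to zero. Each copy of $\R^D$ consists of $K$ blocks of length $m$.

A number is \emph{negligible} if it is $O(d^{-r})$ for every $r$. A random variable is negligible if each of its $L^s$ norms, $s<\infty$, is negligible. It is \emph{tame} if each such norm is polynomially bounded in $d$. All these bounds, and all $o(1)$ terms, are uniform in $\delta$, in the time, and in the epoch, stage and test function introduced below. A negligible variable times a tame one is negligible. So is a sum of polynomially many negligible variables, or an integral of negligible variables over a bounded time interval.

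\begin{lemma}\label{lem:code}
For each $\nu\in[1,3]$, there are an integer $N$ and codewords $c_1,\dots,c_{2N}\in\R^m$ with $|c_u|^2\le4hm$ such that the following hold.
\begin{itemize}
\item[(a)] If $U$ is uniform on $\{1,\dots,N\}$, or on $\{N+1,\dots,2N\}$, then $c_U+N(0,(\nu+h/2)I)$ is within negligible total variation distance of $N(0,(\nu+3h/2)I)$.
\item[(b)] If $U$ is uniform on $\{1,\dots,2N\}$, then it can be recovered from $c_U+N(0,\nu I)$ with negligible error probability.
\end{itemize}
\end{lemma}

\begin{proof}
Draw the codewords independently from $N(0,hI)$. For this input and noise variance $\sigma\in[1,4]$, the information density has the law of
\[
\imath_\sigma=\mathcal I(\sigma)+\sqrt{\frac{h}{\sigma+h}}\sum_{i=1}^mg_ig_i',\qquad \mathcal I(\sigma)=\frac m2\log\Big(1+\frac h\sigma\Big),
\]
with independent standard normal $g_i,g_i'$. We have $\mathcal I(\nu)-\mathcal I(\nu+h/2)\ge mh^2/64$. Put $x=mh^2/400$, and choose $N$ with
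\[
\mathcal I(\nu+h/2)+2x\le\log N\le\log(2N)\le\mathcal I(\nu)-2x .
\]
The soft covering lemma \cite{cuff} bounds the expected distance in (a) by $\P(\imath_{\nu+h/2}>\log N-x)+e^{-x/2}$. Shannon's random coding bound \cite{pw} bounds the expected error in (b) by $\P(\imath_\nu\le\log(2N)+x)+e^{-x}$. By Bernstein's inequality, both probabilities are at most $2e^{-cmh^3}\le2e^{-c\ell^2}$. The norm condition fails with probability at most $2Ne^{-m/2}\le e^{-(1-h)m/2}$. By Markov's inequality, some codebook has all the required properties.
\end{proof}

By Kashin's theorem \cite{kashin}, in the form given in \cite[Lecture 4]{ball}, there are orthogonal $D\times D$ matrices $R_0,R_1$ with
\begin{equation}\label{eq:kashin}
\max_{\beta\in\{0,1\}}\|R_\beta^\top z\|_1\ge c\sqrt D\,|z|\qquad\text{for all }z\in\R^D .
\end{equation}

\medskip
{\bf The distribution.} For $0\le k\le M$, put
\[
t_k=\frac1{2-kh}\in[1/2,1],\qquad n_k=\Big\lfloor\frac{M-k}2\Big\rfloor,\qquad \nu_k=\frac1{t_k}+n_kh .
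\]
There are $M$ \emph{stages}, and stage $k$ occupies the time interval $[t_{k-1},t_k]$. It uses the space $V_k$, which is the first copy of $\R^D$ for odd $k$ and the second for even $k$. Let $P_k$ be the projection onto $V_k$. Note that $n_k$ is the number of later stages that use $V_k$.

For stage $k$, take the code of Lemma \ref{lem:code} with $\nu=\nu_k$. Its label $U_k$ consists of $K$ independent uniform indices, and labels of different stages are independent. Let $\xi_k\in\R^D$ be the concatenation of the $K$ selected codewords. Let $\beta_k\in\{0,1\}$ record which half of the code contains the first index, and set $\beta_0=0$. Define
\[
Z_k=R_{\beta_{k-1}}\xi_k\in V_k,\qquad \Xi=Z_1+\dots+Z_M .
\]
Thus each stage chooses the rotation used by the next one, in the other copy of $\R^D$. We have $|\Xi|\le2\sqrt{MD}\le d$. Let $[\Xi]$ be a nearest point of $\lambda\Z^{2D}$. We define $p$ as the law of
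\[
X=\sum_{n\ge1}\lambda^{2n}\,[\Xi^{(n)}],
\]
where the $\Xi^{(n)}$ are independent copies of $\Xi$. For large $d$, we have $|X|\le1$.

\emph{Epoch} $n$ is the time interval $[\lambda^{-4n}/2,\lambda^{-4n}]$. To study it, multiply $X$ by $\lambda^{-2n}$, time by $\lambda^{4n}$, and $\theta,\Delta,W,B$ by $\lambda^{2n}$. This preserves the equations of Section \ref{sec:setup} and maps the epoch to $[t_0,t_M]$. In these units,
\[
X=S+\Xi+\mathrm{err},\qquad S\in\lambda^{-1}\Z^{2D},\qquad |\mathrm{err}|\le Cd\lambda,\qquad |X|\le\lambda^{-2n},
\]
where $S$ comes from the earlier epochs and is independent of $\Xi=\Xi^{(n)}$. The next three lemmas use these units.

\medskip
{\bf Comparison with a product posterior.} For $0\le k\le M$, let \emph{model $k$} be the process $\theta_t=tX+B_t$ with $X$ replaced by
\[
S+\sum_{j\le k}Z_j+\sum_{j>k}\Gamma_j .
\]
Here the $\Gamma_j\sim N(0,hP_j)$ are independent of each other and of everything else. Define $t_k'>t_k$ by $1/t_k'=1/t_k-h/4$.

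\begin{lemma}\label{lem:models}
The following hold for $0\le k\le M$.
\begin{itemize}
\item[(a)] The laws of $(S,U_{\le k},\theta_{[0,t_k']})$ in the true model and in model $k$ are at negligible total variation distance.
\item[(b)] If $k<M$, the true law of $(\beta_{k+1},\theta_{[0,t_k]})$ is at negligible distance from the product of its marginals.
\item[(c)] There is an $\F_{t_k}$-measurable estimate of $(S,U_{\le k})$ with negligible error probability.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given its endpoint, the path is a Brownian bridge in both models. So it suffices to consider $\theta_{t_k'}/t_k'=X+N(0,I/t_k')$. Dropping $\mathrm{err}$ has negligible cost. Now replace $Z_M,Z_{M-1},\dots,Z_{k+1}$ by their Gaussian counterparts, in this order. When $Z_j$ is replaced, the later terms no longer depend on $U_j$. The Gaussian noise in $V_j$ is then isotropic, with variance
\[
1/t_k-h/4+n_jh\ge\nu_j+h/2 .
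\]
Condition on $(S,U_{<j})$, rotate by $R_{\beta_{j-1}}^\top$, and apply Lemma \ref{lem:code}(a) to each block. There are at most $MK$ applications.

(b) Lemma \ref{lem:code}(a) holds for each half of the code. So the same replacement works conditionally on $\beta_{k+1}$, and it leads to model $k$ for both values.

(c) Rounding $2\theta_{1/2}$ to $\lambda^{-1}\Z^{2D}$ recovers $S$ with negligible error probability. In model $j$, given $(S,U_{<j})$, the vector $\theta_{t_j}/t_j$ shows each block of $\xi_j$ in Gaussian noise of variance $\nu_j$. By Lemma \ref{lem:code}(b) and part (a), $U_j$ can be recovered from $(S,U_{<j},\theta_{t_j})$ in the true model. Decode successively and take a union bound.
\end{proof}

Fix $k\ge1$ and $t\in[t_{k-1},t_k]$, and let $G=X-\theta_t/t$. Let $\tilde\pi_t$ be the conditional law of $(U_k,G)$ given $(S,U_{<k},\theta_{[0,t]})$ in model $k$, evaluated at the true values of the conditioning variables. It has an explicit form. Put
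\[
y=\theta_t/t-S-\sum_{j<k}Z_j,\qquad \gamma=\frac1{1+tn_kh},\qquad b_t(r)=\frac{rh}{1+trh}.
\]
Under $\tilde\pi_t$, the $K$ entries of $U_k$ are independent, and Gaussian conditioning gives
\begin{equation}\label{eq:ideal}
P_kG=\gamma\,(R_{\beta_{k-1}}\xi_k-P_ky)+N\big(0,b_t(n_k)I\big),
\end{equation}
where the last term is independent of $U_k$. The component of $G$ in the other copy of $\R^D$ is an independent isotropic Gaussian. Its mean has norm at most $|y|$. Its variance is $b_t(n_{k+1}+1)$ if $k<M$, and zero if $k=M$. Since $y$ is tame, so are the moments of $G$ under $\tilde\pi_t$. Its moments under $\pi_t$ are also tame, because $G=-B_t/t$.

\begin{lemma}\label{lem:compare}
Let $f$ be a monomial of degree at most four, and let $g$ be a function of $(U_k,\theta_{[0,t]})$ with $|g|\le1$. Then $\pi_t(g f(G))-\tilde\pi_t(g f(G))$ is negligible.
\end{lemma}

\begin{proof}
We first record a general fact. Let $\P,\tilde\P$ be two laws of a pair $(Y,H)$ at total variation distance at most $\eta$, with $H^2$ of mean at most $\Sigma\ge1$ under both. Then
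\begin{equation}\label{eq:cond}
\P\Big(\big|\E[H|Y]-\tilde\E[H|Y]\big|>3\eta^{1/8}\Big)\le C\Sigma\,\eta^{1/8}.
\end{equation}
Indeed, let $H_1$ be $H$ clipped to $[-\eta^{-1/4},\eta^{-1/4}]$. For $|\psi|\le1$, the variable $\psi(Y)(H_1-\tilde\E[H_1|Y])$ has $\tilde\P$-mean zero, so its $\P$-mean is at most $4\eta^{3/4}$. Hence $\E|\E[H_1|Y]-\tilde\E[H_1|Y]|\le4\eta^{3/4}$. Under each law, $|H-H_1|$ has mean at most $\Sigma\eta^{1/4}$. Apply Markov's inequality to the three terms, and transfer the event involving $\tilde\E[H-H_1|Y]$ from $\tilde\P$ to $\P$ at cost $\eta$. This proves \eqref{eq:cond}.

Next we express the moments through the observed path. Put
\[
G'=\frac{\theta_{t_k'}-\theta_t}{t_k'-t}-\frac{\theta_t}t .
\]
In both models, $G'-G\sim N(0,I/(t_k'-t))$ is independent of $X$, of the labels, and of the path up to time $t$. Also $t_k'-t\ge h/16$. Replace each power in $f$ by the corresponding Hermite polynomial with variance $1/(t_k'-t)$. This gives a polynomial $f^\circ$ with polynomially bounded coefficients such that averaging $f^\circ(G')$ over $G'-G$ gives $f(G)$. So $H=g f^\circ(G')$ is tame in both models, and we may use it in place of $g f(G)$. It is a function of the variables in Lemma \ref{lem:models}(a).

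Apply \eqref{eq:cond} with $Y=(S,U_{<k},\theta_{[0,t]})$. This compares $\tilde\pi_t(gf(G))$ with the true conditional expectation $\E[H|Y]$. Apply it again, now obtaining $\tilde\P$ from the true law by replacing $(S,U_{<k})$ in $Y$ with its estimate from Lemma \ref{lem:models}(c). This compares $\E[H|Y]$ with $\E[H|\F_t]=\pi_t(gf(G))$. The difference in the lemma is thus bounded by a negligible number outside an event of negligible probability. It is also tame, so it is negligible.
\end{proof}

Cumulants are polynomials in moments, and those of order at least two are the same for $X$ and $G$. Lemma \ref{lem:compare} therefore applies to cumulants of $X$ of order two to four. It also applies to $\Cov(\phi,X)$ and $\mathcal T[\phi]$ for any function $\phi$ of $(U_k,\theta_{[0,t]})$ with $|\phi|\le K$. We mark quantities computed under $\tilde\pi_t$ with a tilde.

\medskip
{\bf Doubling.} Let $\Delta$ be the difference process of Example \ref{ex:tilt}, with any nonzero starting value.

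\begin{lemma}\label{lem:double}
Let $0\le j\le M-3$ and $w_t=\Delta_t/|\Delta_{t_j}|$. Let $\tau$ be the first time $t\ge t_j$ at which $|w_t|\ge2$ or $|\Delta_t|\ge\lambda^{6n+1}$. Then $\P(\tau>t_{j+3})\le\frac12+o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: linearization.} Let $|\phi|\le K$. The second derivatives in $\theta$ of $a$, $\pi(\phi)$ and $\Cov_\pi(\phi,X)$ are cumulants, bounded by $CK\lambda^{-6n}$. Before time $\tau$, finite differences of these quantities divided by $|\Delta_{t_j}|$ therefore agree with the tangent maps \eqref{eq:tilt} applied to $w_t$, up to $CK\lambda$. In particular, by \eqref{eq:delta} and Lemma \ref{lem:compare},
\begin{equation}\label{eq:w}
\dot w_t=\tilde A_tw_t+\text{negligible}.
\end{equation}
Here and below, estimates at time $t$ are understood on the event $\{t<\tau\}$. The matrix $\tilde A_t$ is positive semidefinite and preserves both copies of $\R^D$. During stage $k-1$, it acts on $V_k$ as a scalar.

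\emph{Step 2: spreading.} Let $E_{j+2}=\{|P_{j+2}w_{t_j}|\ge1/2\}$, and let $E_{j+3}$ be its complement. On $E_{j+3}$ we have $|P_{j+3}w_{t_j}|\ge\sqrt3/2$, and by \eqref{eq:w} this norm can decrease only negligibly during stage $j+1$. Fix $k\in\{j+2,j+3\}$. On $E_k\cap\{\tau>t_k\}$, outside an event of probability $o(1)$, we thus have $|P_kw_{t_{k-2}}|\ge1/2$.

Let $\beta^*$ attain the maximum in \eqref{eq:kashin} for the vector $P_kw_{t_{k-2}}$. Both $\beta^*$ and $E_k$ are $\F_{t_{k-2}}$-measurable, and $\beta_{k-1}$ is uniform. By Lemma \ref{lem:models}(b),
\[
\P(E_k,\ \beta_{k-1}\ne\beta^*)\le\tfrac12\P(E_k)+o(1).
\]
It therefore suffices to show that the event
\[
\Omega_k=E_k\cap\{\beta_{k-1}=\beta^*\}\cap\{\tau>t_k\}
\]
has probability $o(1)$.

Let $z=R_{\beta_{k-1}}^\top P_kw_{t_{k-1}}$, with blocks $z_1,\dots,z_K$. By \eqref{eq:w}, stage $k-1$ multiplies $P_kw$ by a scalar at least one, up to a negligible error. So on $\Omega_k$, outside an event of probability $o(1)$,
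\begin{equation}\label{eq:spread}
\sum_{i=1}^K|z_i|\ge\frac{\|z\|_1}{\sqrt m}\ge c\sqrt K .
\end{equation}

\emph{Step 3: a test function for the blockwise total variation.} Let $\xi_{k,i}$ be the $i$th block of $\xi_k$. Using model $k$ at time $t_{k-1}$, put
\[
Y_i=\gamma\,\big\langle\xi_{k,i}-\tilde\pi_{t_{k-1}}(\xi_{k,i}),\,z_i/|z_i|\big\rangle,\qquad \phi_i=\sign Y_i,\qquad \phi=\sum_{i=1}^K\phi_i .
\]
If $z_i=0$, use any fixed unit vector for $z_i/|z_i|$. In this definition we compute $z$ and the centering from the estimate of $(S,U_{<k})$ in Lemma \ref{lem:models}(c), which changes them only with negligible probability. Then $\phi_i$ is an $\F_{t_{k-1}}$-measurable function of the $i$th entry of $U_k$. Let $\pi'_t$ be the Gibbs measure at $\theta_t+\Delta_t$. By (F2),
\[
L_t=\frac{\pi'_t(\phi)-\pi_t(\phi)}{|\Delta_{t_j}|},\qquad t\in[t_{k-1},t_k],
\]
is a martingale. By Step 1, $L_t=\ip{\Cov_{\pi_t}(\phi,X)}{w_t}+\text{negligible}$.

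At $t=t_{k-1}$, Lemma \ref{lem:compare} applies to both models $k-1$ and $k$. So their posterior cumulants of orders two and four agree up to negligible errors. In model $k-1$, the vector $P_kG$ is Gaussian with variance $b_t(n_k+1)$. Comparing with \eqref{eq:ideal}, we see that under $\tilde\pi_t$ the fourth cumulant of $Y_i$ is negligible, and its variance differs negligibly from
\[
b_t(n_k+1)-b_t(n_k)=\frac{h}{(1+tn_kh)(1+t(n_k+1)h)}\ge\frac h4 .
\]
With probability $1-o(1)$, all $i$ thus satisfy $\tilde\pi_t(Y_i^2)\ge h/5$ and $\tilde\pi_t(Y_i^4)\le4\tilde\pi_t(Y_i^2)^2$. H\"older's inequality then gives
\[
\tilde\pi_t(|Y_i|)\ge\tilde\pi_t(Y_i^2)^{3/2}\,\tilde\pi_t(Y_i^4)^{-1/2}\ge\sqrt h/5 .
\]
The blocks are independent under $\tilde\pi_t$, so
\[
\ip{\Cov_{\tilde\pi_t}(\phi,X)}{w_t}=\sum_i|z_i|\,\tilde\pi_t(|Y_i|).
\]
By \eqref{eq:spread} and Lemma \ref{lem:compare}, $L_{t_{k-1}}\ge c\sqrt{hK}$ on $\Omega_k$, outside an event of probability $o(1)$.

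At time $t_k$, Lemma \ref{lem:models}(c) shows that the variance of $\phi$ under $\pi_{t_k}$ is negligible. Since $A_{t_k}$ is tame, $L_{t_k}$ is negligible by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:drop}
\P(\Omega_k)\le\P\big(\tau>t_k,\ |L_{t_k}-L_{t_{k-1}}|\ge c\sqrt{hK}\big)+o(1).
\end{equation}

\emph{Step 4: the martingale cannot move that far.} By (F2), Step 1 and Lemma \ref{lem:compare}, we have $dL_t=\ip{H_t}{dW_t}$ with
\[
H_t=\tilde{\mathcal T}_t[\phi]\,w_t+\text{negligible}.
\]
Let $u_1,\dots,u_K$ be the blocks of $R_{\beta_{k-1}}^\top P_kw_t$. Let bars denote centering under $\tilde\pi_t$, and let $\Sigma_i$ be the covariance of $\xi_{k,i}$ under $\tilde\pi_t$. By independence, $\tilde{\mathcal T}_t[\phi]w_t$ lies in $V_k$, and in the rotated coordinates its $i$th block is
\[
\gamma^2\,\tilde\pi_t\big(\bar\phi_i\,\ip{\bar\xi_{k,i}}{u_i}\,\bar\xi_{k,i}\big).
\]
For any scalar function $F$, we have $|\tilde\pi_t(F\bar\xi_{k,i})|^2\le\|\Sigma_i\|\,\tilde\pi_t(F^2)$. Moreover, $\|\Sigma_i\|\le4hm$, $|\bar\phi_i|\le2$ and $\gamma\le1$. Together with \eqref{eq:ideal}, this gives
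\[
\big|\tilde{\mathcal T}_t[\phi]w_t\big|^2\le16hm\sum_i\gamma^2\,u_i^\top\Sigma_iu_i\le16hm\;w_t^\top\tilde A_tw_t .
\]
By \eqref{eq:w}, $w_t^\top\tilde A_tw_t=\frac12\frac{d}{dt}|w_t|^2+\text{negligible}$. Since $|w_t|\le2$ before $\tau$, It\^o's isometry yields
\[
\E\Big[\mathbf 1_{\{\tau>t_{k-1}\}}\big(L_{t_k\wedge\tau}-L_{t_{k-1}}\big)^2\Big]\le Chm .
\]
By \eqref{eq:drop} and Chebyshev's inequality, $\P(\Omega_k)\le Cm/K+o(1)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Return to the original units, in which $\Delta_0=\delta v$. Put
\[
r=\Big\lceil\frac{20\log_2(1/\delta)}M\Big\rceil,\qquad T=\lambda^{-4r},\qquad \Omega=\{|\Delta_T|<\lambda^{4r+1}\}.
\]
Since $\log(1/\delta)\ge M$, we have $r\le30\log(1/\delta)/M$. Therefore
\begin{equation}\label{eq:scales}
\lambda^{10r}\ge\delta^{C\ell^2/M}\ge\delta .
\end{equation}

The first $r$ epochs lie in $[0,T]$ and contain $r\lfloor M/3\rfloor$ disjoint groups of three consecutive stages. In the original units, the threshold in Lemma \ref{lem:double} for epoch $n\le r$ is $\lambda^{4n+1}$. Since $|\Delta_t|$ is nondecreasing, none of these thresholds is reached by time $T$ on $\Omega$.

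Suppose that $\P(\Omega)\ge0.9$. By Lemma \ref{lem:double}, for each group, the probability that $\Omega$ holds and $|\Delta_t|$ doubles during the group is at least $0.3$. The expected number of such groups is at least
\[
0.3\,r\lfloor M/3\rfloor>rM/20\ge\log_2(1/\delta).
\]
But on $\Omega$, the norm $|\Delta_t|$ starts at $\delta$, never decreases, and stays below one. So it doubles at most $\log_2(1/\delta)$ times. This contradiction shows that $\P(\Omega)<0.9$, and hence $\E|\Delta_T|\ge\lambda^{4r+1}/10$.

Integrating \eqref{eq:delta} gives $\E|\Delta_T|\le\delta+T\,\E|X^p-X^q|$. By \eqref{eq:scales}, $\delta\le\lambda^{4r+1}/20$, and so
\[
\E|X^p-X^q|\ge\lambda^{8r+1}/20\ge\lambda^{10r}\ge\delta^{C\ell^2/M}.
\]
This is the first claim, because $\ell^2/M\le Cd^{-1/6}(\log d)^{17/6}$.

Finally, $e^{-2\delta}\le dq/dp\le e^{2\delta}$, so $\W_2(p,q)\le C\sqrt\delta$. Letting $\delta\to0$ gives $\alpha_d\le Cd^{-1/6}(\log d)^{17/6}$, which is at most $d^{-1/6}\log^3d$ for large $d$.
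\end{proof}

\begin{remark}
(a) The distributions $p$ and $q$ are $2\delta$-indistinguishable in the sense of pure differential privacy. The upper bound on the exponent therefore persists if $\W_2$ is replaced by total variation, relative entropy or max-divergence.

(b) By Girsanov's theorem, the denoiser of $q$ has excess score matching loss
\[
\int_0^\infty\E\,|a^q_t-a^p_t|^2(\theta^p_t)\,dt\le2\,\mathrm{KL}(p\,\|\,q)\le\delta^2
\]
on data from $p$. So no bound with a dimension-free exponent converts score matching loss into accuracy for a fixed seed. In contrast, this loss does control the law of the output with a dimension-free exponent \cite{chen}.
\end{remark}

\section{Discussion}\label{sec:disc}

For a fixed seed, the output of the exact stochastic diffusion sampler is H\"older continuous in mean square as a function of any compactly supported data distribution. The best exponent is $d^{-\Theta(1)}$. Stronger guarantees of reproducibility must therefore use some structure of the data or of the learned model. Three questions remain.
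\begin{itemize}
\item Which power of $d$ between $1/6$ and $1/2$ is correct? Our stages are decoded one at a time. Overlapping stages might amplify faster, but their posterior would no longer be close to a product.
\item Which natural assumptions on the data give a dimension-free exponent?
\item What are the corresponding bounds for discretized samplers, in terms of the number of steps?
\end{itemize}

\end{document}
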